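\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\per}{per}
\begin{document}

\title{\LARGE\bfseries Tours-only symmetric rendezvous search on $K_n$\\ has a sharp threshold at $n/2$ tours}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two players wish to meet on $n$ unlabelled locations and must use the same randomized strategy. In 2009, Weber improved the Anderson--Weber strategy for $n=4$ by studying a game in which the players do nothing but tour their $m=n-1$ non-home locations, and finding that successive tours should be correlated. This paper finds how much correlation can gain in that game as $n\to\infty$. Uniformly for $3\le k\le m/2$, the best correlation multiplies the probability of not meeting in $k$ tours by $\exp\{-(1+o(1))\sum_{j=1}^{k-2}j/(m-j)\}$. Then there is a jump. The $m$th root of the least probability of not meeting in $\alpha m$ tours tends to $1-\alpha$ for $\alpha\le1/2$ and to $0$ for $\alpha>1/2$, whereas independent tours give $e^{-\alpha}$ throughout. We also find the value of the game to second order, and show that the jump persists when players may spend whole blocks of $m$ steps at home.
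\end{abstract}

\section{The touring game}

Two players start at different vertices, or locations, of the complete graph $K_n$. Each calls his starting location home. He gives the other $m=n-1$ locations the labels $[m]=\{1,\dots,m\}$, uniformly at random and independently of the other player. At every step he may go to any location. The players wish to meet, and they must sample their paths independently from one common distribution.

A \emph{tour} is a block of $m$ steps that visits every non-home location once. In a \emph{block strategy}, each successive block of $m$ steps is either a tour or is spent at home. The strategy of Anderson and Weber (1990), which we call AW, tosses a biased coin for each block and takes its tours independently and uniformly. It minimizes the expected meeting time for $n=2$, and also for $n=3$ (Weber, 2012). To show that it fails to do so for $n=4$, Weber (2009) introduced a modified problem in which every block must be a tour. We call this the \emph{touring game}. He found that on $K_4$ a correlation among four successive tours lowers the expected number of tours from $2$ to $2-23/16200$, and he carried this gain over to the original game.

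Cembrano, Fischer and Klimm (2026a) showed that three correlated tours do better than three independent ones for every $n\ge5$, and so improved AW by a guaranteed amount of order $n^{-8}$. In a sequel (2026b) they describe the wider family of such strategies as `poorly understood'. The known limits on it are of first order. An estimate of Dani, Hayes, Moore and Russell (2016) implies that, for fixed $k$, any $k$ tours fail with probability at least $e^{-k}-o(1)$. Du (2026) proved that no block strategy saves more than $o(n)$ expected steps over AW. These results leave open the size of the best gain, and what happens when the number of tours grows with $n$. Those are our questions.

Strategies that break up the blocks can do more. Du (2026) and Cembrano et al.\ (2026b) use partial tours to beat AW by an amount of order $n$, and the rendezvous codes of Dani et al.\ meet with probability $1-o(1)$ in about $4n$ steps. Our lower bounds do not apply to strategies of that kind.

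We first set out the calculation for independent tours. Let $M\subset[m]^2$ be the set of pairs $(u,v)$ such that player I's label $u$ and player II's label $v$ name the same location. The players have $m-1$ non-home locations in common. So $M$ is distributed as the graph of a uniform permutation $\sigma$ of $[m]$, with one uniformly chosen pair deleted. A step at which the players visit labels $u$ and $v$ \emph{tests} the pair $(u,v)$. If $A$ is the set of tested pairs, then the probability of not meeting is
\begin{equation}\label{f}
f(A)=f_0(A)+\frac1m\,P(|\sigma\cap A|=1),\qquad\text{where } f_0(A)=P(\sigma\cap A=\emptyset).
\end{equation}
One tour by each player tests a perfect matching. Its failure probability, $q$, equals $1/2$ for $n=4$ and tends to $1/e$ as $n\to\infty$. Thus $k$ independent uniform tours fail with probability $q^k$, and the expected number of tours is $1/(1-q)$.

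Let $F(k)$ be the least probability of not meeting in $k$ tours, over all symmetric strategies for the touring game, and put
\[
\Delta(k)=\sum_{j=1}^{k-2}\frac{j}{m-j}\,.
\]

\begin{theorem}\label{main}
Let $m\to\infty$.
\begin{enumerate}
\item[(a)] Uniformly for $3\le k\le m/2$,
\[
F(k)=q^k\exp\{-(1+o(1))\Delta(k)\}.
\]
\item[(b)] If $k/m\to\alpha$, where $1/2<\alpha<1$, then $F(k)\le m^{-(2\alpha-1-o(1))m/3}$.
\end{enumerate}
\end{theorem}

In the range of (a) we have $\Delta(k)\ge k^2/(9m)$, and
\begin{equation}\label{Delta}
\Delta(k)\sim\frac1m\binom{k-1}{2}\ \text{ if }k=o(m),\qquad
\Delta(k)=-k-m\log(1-k/m)+O(1),
\end{equation}
the second by comparison with an integral. Since $F$ is nonincreasing, the theorem gives
\begin{equation}\label{jump}
\lim_{m\to\infty}F(\lfloor\alpha m\rfloor)^{1/m}=
\begin{cases}1-\alpha,&0<\alpha\le1/2,\\ 0,&\alpha>1/2.\end{cases}
\end{equation}
For independent tours the corresponding limit is $e^{-\alpha}$.

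\section{A limit on the gain from correlated tours}

We regard $A$ as a bipartite graph on the two players' labels. After $k$ tours all its degrees are at most $k$, and
\[
|A|=km-r,
\]
where $r$ is the number of steps that repeat an earlier test. The next two lemmas relate $f(A)$ to $r$. They hold for any $A\subset[m]^2$ with degrees at most $k$ and $km-r$ members, and their implied constants are absolute.

The first uses three classical theorems. A square matrix with positive entries can be made doubly stochastic by scaling its rows and columns (Sinkhorn, 1964). A doubly stochastic $m\times m$ matrix has permanent at least $m!/m^m$ (van der Waerden's conjecture; Egorychev, 1981, and Falikman, 1981). A $0$--$1$ matrix with positive row sums $d_u$ has permanent at most $\prod_u(d_u!)^{1/d_u}$ (Br\`egman, 1973). Our argument for the lower bound follows that of Cuckler and Kahn (2009) for graphs of large minimum degree.

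\begin{lemma}\label{coarse}
If $1\le k\le m/2$, then
\[
(1-k/m)^m\le f_0(A)\le f(A)\le m^{O(1)}(1-k/m)^m e^{2r/m}.
\]
\end{lemma}

\begin{proof}
Let $W$ have entries $\epsilon>0$ on $A$ and $1$ elsewhere. Choose positive $\xi_u,\eta_v$ so that $(\xi_uW_{uv}\eta_v)$ is doubly stochastic. Put $d=m-k$. Let $S$ be the sum of the $d$ smallest $\xi_u$, and $S'$ the sum of the $d$ smallest $\eta_v$. Every row and column of $W$ has at least $d$ ones, so $\xi_u\le1/S'$ and $\eta_v\le1/S$ for all $u,v$. In particular $SS'\le d$. Apply the arithmetic--geometric mean inequality to the $d$ smallest terms on each side. Since $d\ge k$,
\[
\prod_u\xi_u\prod_v\eta_v\le\Bigl(\frac{SS'}{d^2}\Bigr)^{d}(SS')^{-k}\le d^{\,d-k-2d}=d^{-m}.
\]
Hence $\per W\ge m!\,(d/m)^m$. As $\epsilon\to0$ we have $\per W/m!\to f_0(A)$, which proves the lower bound.

When $\epsilon=0$ the row sums $d_u$ of $W$ lie in $[m/2,m]$ and have mean $m-k+r/m$. By Br\`egman's theorem and Stirling's formula,
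\[
f_0(A)\le m^{O(1)}\prod_u\frac{d_u}{m}\le m^{O(1)}\Bigl(1-\frac km+\frac r{m^2}\Bigr)^m\le m^{O(1)}\Bigl(1-\frac km\Bigr)^m e^{2r/m}.
\]
If $M$ avoids $A$ and $\gamma$ is the deleted pair, then $\sigma$ avoids $A\setminus\{\gamma\}$. So $f(A)\le\sum_{\gamma\in[m]^2}f_0(A\setminus\{\gamma\})$, and we apply the last display to each term, with $r$ increased by at most one.
\end{proof}

For small $k$ we need a finer estimate. For $f_0$ with $r=0$ it is known from the enumeration of Latin rectangles (Godsil and McKay, 1990). We prove the form we need by the standard method of switchings.

\begin{lemma}\label{fine}
We have $\log q=-1+1/m+O(m^{-2})$. If $1\le k\le m/10$, then
\[
\log f(A)=k\log q-\frac1m\binom k2+\frac rm+O\Bigl(\frac{kr+k^3}{m^2}\Bigr).
\]
\end{lemma}

\begin{proof}
Let $H\subset[m]^2$ have degrees at most $k$. Let $P_H$ be the law of $\sigma$ given that it avoids $H$, an event of positive probability by Lemma~\ref{coarse}. Fix $(u,v)\notin H$, let $d_u,d_v$ now be the degrees of its ends in $H$, and put $p=P_H(\sigma u=v)$.

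Take $\sigma$ avoiding $H$ with $\sigma u=v$, and exchange its values at $u$ and at some $u'\ne u$. The result avoids $H$ for exactly $m-1-d_u-d_v+X$ choices of $u'$, where $X$ counts the $u'$ for which both $(u',v)$ and $(u,\sigma u')$ are in $H$. These exchanges produce, once each, the permutations $\sigma'$ that avoid $H$ and have $\sigma'u\ne v$ and $(\sigma'^{-1}v,\sigma'u)\notin H$. Therefore
\begin{equation}\label{switch}
p\,(m-d_u-d_v+\bar X)=1-Y,
\end{equation}
where
\[
\bar X=E_H[X\mid\sigma u=v],\qquad
Y=\sum_{(u',v')\in H,\ u'\ne u,\ v'\ne v}P_H(\sigma u=v',\ \sigma u'=v).
\]

We use \eqref{switch} three times, noting that conditioning on a value of $\sigma$ leaves a problem of the same kind with one label fewer. First, $\bar X,Y\ge0$ gives $p\le1/(m-2k)=O(1/m)$, and likewise after conditioning on one or two values. Second, these bounds give $\bar X=O(k^2/m)$ and $Y=O(k/m)$. Hence $p=(1+O(k/m))/m$, and likewise after conditioning on one value. Third, all but $O(k^2)$ members $(u',v')$ of $H$ have $u'\ne u$, $v'\ne v$ and $(u,v'),(u',v)\notin H$. Each of these contributes $(1+O(k/m))/m^2$ to $Y$, and the others contribute nothing. So $Y=|H|/m^2+O(k^2/m^2)$, and
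\[
p=\frac1m+\frac{d_u+d_v}{m^2}-\frac{|H|}{m^3}+O\Bigl(\frac{k^2}{m^3}\Bigr).
\]

Now build $A$ one pair at a time and add up the values of $\log(1-p)$. This gives
\[
\log f_0(A)=-\frac{|A|}m-\frac1{m^2}\sum_w\binom{\deg w}{2}+\frac1{m^3}\binom{|A|}2-\frac{|A|}{2m^2}+O\Bigl(\frac{k^3}{m^2}\Bigr),
\]
where $w$ runs over the $2m$ vertices of $A$. The sum over $w$ is $mk(k-1)+O(kr)$, and so
\[
\log f_0(A)=-k-\frac1m\binom k2+\frac rm+O\Bigl(\frac{kr+k^3}{m^2}\Bigr).
\]
For $\gamma\in A$ we have $P(\sigma\cap A=\{\gamma\})=f_0(A)\,p/(1-p)$, where $p$ is computed for the pair $\gamma$ and $H=A\setminus\{\gamma\}$. By \eqref{f}, passing from $f_0$ to $f$ therefore adds $k/m+O((r+k^2)/m^2)$ to the logarithm. The case $k=1$, $r=0$ gives the formula for $\log q$, and the lemma follows.
\end{proof}

Symmetry forces some tests to be repeated. For $i\ge2$, let $p_{st}$ be the probability that a player visits the same label at step $s$ of his first tour and at step $t$ of his $i$th. These $m^2$ numbers sum to $m$. The players sample independently from one distribution, so the expected number of tests in tour $i$ that repeat a test of tour $1$ is $\sum_{s,t}p_{st}^2\ge1$. Hence $Er\ge k-1$ for every symmetric strategy. Lemma~\ref{fine} and Jensen's inequality now give, for large $m$,
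\begin{equation}\label{lower}
\log F(k)\ge k\log q-\frac1m\binom{k-1}2-O\Bigl(\frac{k^3}{m^2}\Bigr),\qquad 1\le k\le m^{3/5}.
\end{equation}
For $m^{3/5}<k\le m/2$, Lemma~\ref{coarse} and \eqref{Delta} give $\log F(k)\ge k\log q-\Delta(k)-O(1)$, and here $\Delta(k)\ge m^{1/5}/9$. This proves the lower bound on $F(k)$ in Theorem~\ref{main}(a).

\section{Strategies that attain the limit}

To prove the upper bound uniformly, we may pass to subsequences. It is then enough to treat three cases: $k$ is fixed; $k\to\infty$ with $k\le m^{3/5}$; and $m^{3/5}<k\le m/2$. The strategy for the third case will also prove part (b).

\paragraph{A fixed number of tours.}
Chowla, Erd\H{o}s and Straus (1960) proved that the greatest number of mutually orthogonal Latin squares of order $m$ tends to infinity with $m$. Equivalently, a set of $m^2$ points has $\kappa=\kappa(m)\to\infty$ partitions into $m$ lines of $m$ points, such that lines from different partitions meet in exactly one point.

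Let the lines of the $i$th partition stand for the steps of the $i$th tour, for $i=1,\dots,k$. A player picks a line $L$ uniformly from the remaining $(\kappa-k)m$ lines and identifies its points with his labels. At each step he visits the point at which that step's line meets $L$. Every block is then a tour.

Suppose the players pick $L$ and $L'$. A pair $(u,v)\in L\times L'$ is tested at those steps whose lines contain both points. This happens at most once if the points are distinct, and $k$ times if they coincide. So $r=(k-1)|L\cap L'|$, which is at most $k-1$ unless $L=L'$. Since $P(L=L')=o(1/m)$, Lemma~\ref{fine} bounds the probability of not meeting by
\begin{equation}\label{net}
q^k\exp\Bigl\{-\frac1m\binom{k-1}2+O(m^{-2})\Bigr\}+o(1/m),
\end{equation}
as required.

\paragraph{A growing number of tours.}
For large $k$ the event $L=L'$ is far more likely than $q^k$, and we must control the tail of $r$ better. When $k\to\infty$ it suffices to find a strategy with
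\begin{equation}\label{goal}
\log E\,e^{2r/m}=o(k^2/m).
\end{equation}
This follows from \eqref{Delta}, using Lemma~\ref{fine} if $k\le m^{3/5}$ and Lemma~\ref{coarse} otherwise.

Our constructions use primes, so we divide $[m]$ into at most four parts, with $w=o(k)$ labels left over. We divide the $m$ steps of each tour in the same way. Each part is toured during its own steps, with its own independent randomness, and the leftover labels are visited in any order. Then $r$ is at most $kw$ plus the sum of the independent numbers of repeats in the parts. So \eqref{goal} holds if each part, of size $m'$ and with $r'$ repeats, satisfies
\begin{equation}\label{part}
\log E\,e^{2r'/m'}=o(k^2/m).
\end{equation}

To make the division we use the fact that every large integer $N$ is a sum of three or four primes, each at least $N/5$. Indeed, every large odd $N$ is a sum of three primes of size $(1/3+o(1))N$ (see Matom\"aki, Maynard and Shao, 2017). From an even $N$ we first subtract a prime of size $(1/4+o(1))N$.

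We also use a simple moment bound. If $X$ is a nonnegative integer random variable with $E\binom Xj\le\mu^j/j!$ for all $j$, then expanding $(1+(e^\theta-1))^X$ gives
\begin{equation}\label{mgf}
E\,e^{\theta X}\le\exp\{\mu(e^\theta-1)\}\le e^{4\mu\theta},\qquad0\le\theta\le2.
\end{equation}

\paragraph{Up to $m^{3/5}$ tours.}
Let $k\to\infty$ with $k\le m^{3/5}$, and put $a=\lceil k^{3/5}\rceil$. Write $\lfloor m/a\rfloor$ as a sum of primes as above. Each of these primes $b$ gives a part of size $m'=ab$, and fewer than $a=o(k)$ labels are left over. For large $m$ we have $b\ge m/(6a)\ge k\ge a$.

Index both the labels and the steps of a part by $[a]\times\mathbb Z_b$, and call the first coordinate of a label its row. A player chooses a uniform injection $s:[a]\to\mathbb Z_b$ and independent uniform permutations $\pi_1,\dots,\pi_k$ of $[a]$. At step $(z,t)$ of tour $i$ he visits
\[
\bigl(\pi_i(z),\ t+i\,s(\pi_i(z))\bigr).
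\]
Thus he takes the rows in a fresh random order on each tour, and rotates each row at its own rate.

Let player II's injection be $s'$, and put $D=\{(x,y):s(x)=s'(y)\}$. This is a matching between rows. If I's row $x$ and II's row $y$ are visited together in tour $i$, then the $b$ pairs tested have second coordinates differing by $i(s(x)-s'(y))$. For $(x,y)\notin D$ these differences are distinct for distinct $i$, because $b$ is prime and $k\le b$. Hence
\[
r'\le b(X_1+\dots+X_k),
\]
where $X_i$ is the number of pairs of rows in $D$ that are visited together in tour $i$.

Given $D$, the $X_i$ are independent. Writing $(a)_j$ for a falling factorial, we have for $j\le a$
\[
E\Bigl[\binom{X_i}j\Bigm|D\Bigr]=\binom{|D|}j\frac1{(a)_j}\le\frac{(|D|/a)^j}{j!},\qquad
E\binom{|D|}j=\binom aj\frac{(a)_j}{(b)_j}\le\frac{(a^2/b)^j}{j!},
\]
and both moments vanish for $j>a$. Apply \eqref{mgf} first with $\theta=2/a$, and then with $\theta=8k/a^2$, which tends to $0$. We obtain
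\[
E\,e^{2r'/m'}\le E\,e^{8k|D|/a^2}\le e^{32k/b}.
\]
Since $k/b\le6ka/m=o(k^2/m)$, this proves \eqref{part}.

\paragraph{Up to $m/2$ tours.}
Consider a part of size $m'=ab$, where $a\ge b$ are both prime. Index its labels by $\mathbb Z_a\times\{0,\dots,b-1\}$. For $c,z\in\mathbb Z_a$, call
\[
\{(z+cj,\,j):0\le j<b\}
\]
a line of direction $c$. The $a$ lines of any one direction partition the labels. Two labels with different second coordinates lie on exactly one common line. Two distinct labels with the same second coordinate lie on none.

The strategy has one phase of $b$ tours for each direction, and so lasts for up to $m'$ tours. In every tour of phase $c$, each line of direction $c$ is given $b$ fixed steps. For each line a player chooses an independent uniform rate $s\in\mathbb Z_b$. At that line's $t$th step, in the $i$th tour of the phase, he visits its label with $j\equiv t+is\pmod b$. (Random rates modulo a prime are familiar from the modular clock algorithm of Theis, Thomas and DaSilva, 2011.) If the players' rates $s,s'$ on a line differ, then $(i,t)\mapsto(t+is,t+is')$ is a bijection of $\mathbb Z_b^2$. Each ordered pair of labels on that line is then tested exactly once in the phase.

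Suppose $k\le m'$, so that $h=\lceil k/b\rceil$ phases are begun. Let $Z$ be the number of their $ha$ lines on which the rates agree. It is binomial with mean $ha/b$. On the other lines only tests of the form $(u,u)$ can be repeats, and there are at most $m'$ of these in each phase. So $r'\le hm'+b^2Z$, and \eqref{mgf} with $\theta=2b/a$ gives
\[
E\,e^{2r'/m'}\le e^{2h}\,E\,e^{2bZ/a}\le e^{10h}.
\]

Now let $m^{3/5}<k\le m/2$, and take a prime $b$ between $m^{0.45}$ and $2m^{0.45}$. Then $h=o(k^2/m)$, which is what \eqref{part} requires. If $k\le m/6$, write $\lfloor m/b\rfloor$ as a sum of three or four primes $a$ as above. For large $m$ each part has $a\ge b$ and $ab\ge m/6\ge k$, and fewer than $b=o(k)$ labels are left over. If $k>m/6$, use a single part, with $a$ the largest prime not exceeding $m/b$. By the prime number theorem only $o(m)=o(k)$ labels are left over, and again $a\ge b$ and $ab\ge k$. This completes the proof of Theorem~\ref{main}(a).

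\paragraph{More than $m/2$ tours.}
The proof of Lemma~\ref{coarse} needed $k\le m/2$, and beyond that point a better plan is available. In $k$ tours the players can test nearly all pairs drawn from $k$ labels each. When $k$ is well above $m/2$, these two sets of labels are bound to have many locations in common.

Let $k/m\to\alpha\in(1/2,1)$. Take a prime $b$ between $m^{1/3}$ and $2m^{1/3}$, and let $a$ be the largest prime not exceeding $k/b$. Run all $a$ phases of the last strategy on a single part $U$ of size $m'=ab\sim\alpha m$. This takes $m'\le k$ tours. The other labels, and any remaining tours, may be taken in any order.

Of the $m-1$ pairs in $M$, at most $2(m-m')$ have a label outside $U$. So at least $\ell=2m'-m-1$ lie in $U\times U$. Draw $\ell$ of these at random without replacement, and call them $\gamma_1,\dots,\gamma_\ell$. The law of $M$ is unchanged by permuting either player's labels within $U$. Hence, given its predecessors, $\gamma_i$ is uniform over the $(m'-i+1)^2\ge(m-m')^2$ pairs of $U\times U$ that share no vertex with them.

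Reveal the $\gamma_i$ in turn. Whenever the two labels of $\gamma_i$ have different second coordinates, reveal also both players' rates on the line through them. The pair $\gamma_i$ is certain to be tested unless one of the following occurs.
\begin{enumerate}
\item Its labels have the same second coordinate. There are $ba^2$ such pairs.
\item Its line has been revealed before. There are at most $mb^2$ such pairs.
\item Its line is new, and the two rates on it agree.
\end{enumerate}
Given everything revealed earlier, the probability that one of these occurs is at most
\[
\frac{ba^2+mb^2}{(m-m')^2}+\frac1b\le Cm^{-1/3},
\]
where $C$ depends only on $\alpha$. The players fail to meet only if this happens for every $i$. So $F(k)\le(Cm^{-1/3})^\ell$. Since $\ell\sim(2\alpha-1)m$, Theorem~\ref{main}(b) follows.

\section{The value of the touring game, and staying at home}

Weber's objective in the touring game was the expected number of tours, counting the one in which the players meet.

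\begin{corollary}
As $m\to\infty$, the infimum of the expected number of tours, over symmetric strategies for the touring game, is
\[
\frac1{1-q}-\frac{1+o(1)}{(e-1)^3\,m}\,.
\]
\end{corollary}

\begin{proof}
Every strategy has expectation at least $\sum_{k\ge0}F(k)$. Use \eqref{lower} for $1\le k\le m^{3/5}$, and $F(k)\ge0$ for larger $k$. The saving over independent tours is then at most
\[
\frac1m\sum_{k\ge3}\binom{k-1}2q^k+O(m^{-2})=\frac1m\Bigl(\frac q{1-q}\Bigr)^3+O(m^{-2})=\frac{1+o(1)}{(e-1)^3\,m}\,.
\]
Conversely, fix $k_0\ge3$. Play the Latin square strategy for $k_0$ tours, and independent uniform tours thereafter. The bound \eqref{net} holds for every $1\le k\le k_0$, and for large $m$ each later failure probability is at most $q^k$. So the saving is at least $m^{-1}\sum_{k=3}^{k_0}\binom{k-1}2e^{-k}-o(1/m)$. Now let $k_0\to\infty$.
\end{proof}

Finally we allow the players to stay at home. Let $G(k)$ be the least probability of not meeting in $k$ blocks, over all symmetric block strategies. Any dependence is permitted among the tours and the decisions to stay. For comparison, AW with the coin best suited to this objective fails with probability $(1+1/q)^{-k}$.

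\begin{corollary}
For $n\ge3$ and all $k$, with $F(0)=1$,
\[
\frac1{G(k)}=\sum_{j=0}^k\binom kj\frac1{F(j)}\,.
\]
As $m\to\infty$, the quantity $-m^{-1}\log G(\lfloor\alpha m\rfloor)$ tends to infinity if $\alpha>1/2$. If $0<\alpha\le1/2$ it has the finite limit
\[
\max_{0\le\beta\le\alpha}\bigl\{\alpha\log\alpha-\beta\log\beta-(\alpha-\beta)\log(\alpha-\beta)-\log(1-\beta)\bigr\}.
\]
\end{corollary}

\begin{proof}
As Weber (2009) observed, players who have not met must have toured in exactly the same blocks. Let $p_J$ be the probability that a player tours in just the blocks $J\subset[k]$. Given $J$, his tours form a strategy for the touring game, which can be chosen separately for each $J$. Thus
\[
G(k)=\min_p\sum_Jp_J^2\,F(|J|).
\]
Each $F(j)$ is positive, since the players may choose the same sequence of labels and $q>0$. By the Cauchy--Schwarz inequality the minimum occurs with $p_J$ proportional to $1/F(|J|)$, which gives the formula.

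For $\alpha>1/2$ we use $G(k)\le F(k)$ and \eqref{jump}. For $\alpha\le1/2$, Theorem~\ref{main}(a) gives $\log F(j)=m\log(1-j/m)+o(m)$ uniformly for $j\le m/2$. The limit then comes from the largest term of the sum, by Stirling's formula.
\end{proof}

These results give no new strategy or bound for the original game on $K_4$, for which see Du (2026). We have not tried to optimize the constant in Theorem~\ref{main}(b), and we have no lower bound to match it. In particular, we do not know whether $-\log F(\lfloor\alpha m\rfloor)$ is of order $m\log m$, or of larger order, when $\alpha>1/2$.

\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item E. J. Anderson and R. R. Weber (1990). The rendezvous problem on discrete locations. \emph{J. Appl. Probab.} 27, 839--851.
\item L. M. Br\`egman (1973). Some properties of nonnegative matrices and their permanents. \emph{Soviet Math. Dokl.} 14, 945--949.
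\item J. Cembrano, F. Fischer and M. Klimm (2026a). Faster symmetric rendezvous I: finitely many locations. arXiv:2604.02058.
\item J. Cembrano, F. Fischer and M. Klimm (2026b). Faster symmetric rendezvous II: asymptotics. arXiv:2612.13935.
\item S. Chowla, P. Erd\H{o}s and E. G. Straus (1960). On the maximal number of pairwise orthogonal Latin squares of a given order. \emph{Canad. J. Math.} 12, 204--208.
\item B. Cuckler and J. Kahn (2009). Hamiltonian cycles in Dirac graphs. \emph{Combinatorica} 29, 299--326.
\item V. Dani, T. P. Hayes, C. Moore and A. Russell (2016). Codes, lower bounds, and phase transitions in the symmetric rendezvous problem. \emph{Random Structures Algorithms} 49, 742--765.
\item D. Du (2026). Anderson--Weber is not asymptotically optimal for symmetric rendezvous on complete graphs. arXiv:2612.11388.
\item G. P. Egorychev (1981). The solution of van der Waerden's problem for permanents. \emph{Adv. Math.} 42, 299--305.
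\item D. I. Falikman (1981). Proof of the van der Waerden conjecture on the permanent of a doubly stochastic matrix. \emph{Mat. Zametki} 29, 931--938.
\item C. D. Godsil and B. D. McKay (1990). Asymptotic enumeration of Latin rectangles. \emph{J. Combin. Theory Ser. B} 48, 19--44.
\item K. Matom\"aki, J. Maynard and X. Shao (2017). Vinogradov's theorem with almost equal summands. \emph{Proc. London Math. Soc.} 115, 323--347.
\item R. Sinkhorn (1964). A relationship between arbitrary positive matrices and doubly stochastic matrices. \emph{Ann. Math. Statist.} 35, 876--879.
\item N. C. Theis, R. W. Thomas and L. A. DaSilva (2011). Rendezvous for cognitive radios. \emph{IEEE Trans. Mobile Comput.} 10, 216--227.
\item R. R. Weber (2009). The Anderson--Weber strategy is not optimal for symmetric rendezvous search on $K_4$. arXiv:0912.0670.
\item R. R. Weber (2012). Optimal symmetric rendezvous search on three locations. \emph{Math. Oper. Res.} 37, 111--122.
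\end{list}

\end{document}
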